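# MATRIX SPARSIFICATION BEYOND THE QUADRATIC ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Rourke, Vu and Wang showed that randomly sparsifying a matrix of logarithmic rank changes its singular values by only the square of the relative error allowed by Weyl's inequality. We prove a sharp form of this bound for every matrix. We then replace the square by an arbitrary power, down to a dimension-free floor, by reweighting the entries already sampled. For a separated singular value above the noise level, $m$ entries give error $O(\|A\|_F/\sqrt m)$, which is optimal in the worst case. We assume neither low rank nor incoherence.

## 1. Introduction

A standard way to speed up a spectral computation is to discard most entries of the matrix at random and rescale the others [1, 9]. The result is an unbiased estimate of the matrix, but its singular values are biased. One would like to know how large the error is, and whether it can be avoided.

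Weyl's inequality bounds the error by the norm of the sampling noise. O'Rourke, Vu and Wang [12] found that, for matrices of very small rank, the relative error is at most of the order of the square of this prediction.

We improve their theorem in two steps. First, we remove the rank assumption and a logarithmic factor, which gives the correct order for their sparsifier. Second, we go below this order by changing the weights of the retained entries. The new matrix has the same zero pattern and is computed from the sample in linear time.

**Remark 1.** The matrix may have full rank, localized singular vectors and any condition number. The second step requires only that the singular value of interest exceed a constant multiple of the noise level.

Section 2 states the results and compares them with earlier work. Section 3 treats singular values, Section 4 singular subspaces, and Section 5 lower bounds. Two lemmas are proved in the appendices.

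**1.1. Notation.** Let $A=(a_{il})$ be a nonzero real $N\times n$ matrix with $N\ge\max\{n,2\}$, singular values $\sigma_1\ge\dots\ge\sigma_n$ and singular vectors $u_j,v_j$. Its spectral, Frobenius and entrywise $\ell_1$ norms are $\|A\|$, $\|A\|_F$ and $\|A\|_1$. Put $\delta_j=\sigma_j-\sigma_{j+1}$, with $\sigma_{n+1}=0$ and $\delta_0=\infty$. For $\sigma_j>0$, let
$$r_j:=\sum_{i=1}^n\min\{1,\sigma_i^2/\sigma_j^2\}\le\min\{\operatorname{rank}A,\ \|A\|_F^2/\sigma_j^2\}.$$
Thus $r_1$ is the stable rank.

We write $U_j=(u_1,\dots,u_j)$ and $V_j=(v_1,\dots,v_j)$ for both the matrices and their column spaces. The sine of the angle between two subspaces is the norm of the difference of their projections. A calligraphic letter denotes symmetric dilation, so $\mathcal A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$ has eigenvectors $w_i=(u_i,v_i)/\sqrt2$ with eigenvalues $\sigma_i$. The letters $C,c$ denote positive absolute constants.

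## 2. New results

Fix $1\le m\le Nn$. Keep the entries of $A$ independently, with probabilities
$$p_{il}:=\min\Big\{1,\ \frac m2\Big(\frac{a_{il}^2}{\|A\|_F^2}+\frac{|a_{il}|}{\|A\|_1}\Big)\Big\}.\tag{1}$$
Let $s_{il}=a_{il}/p_{il}$ if the entry is kept and $s_{il}=0$ otherwise. Then $S=(s_{il})$ has mean $A$ and at most $m$ nonzero entries in expectation.

**Question 2.** To what accuracy does this sample determine the singular values of $A$?

The bound of Kundu and Drineas [9], combined with Weyl's inequality, corresponds to a relative error of order
$$\epsilon_j:=\frac{\|A\|_F}{\sigma_j}\sqrt{\frac{N\log (2N)}m}.$$
The following is the main result of [12] (Theorems 4 and 5 there).

**Theorem 3** (O'Rourke, Vu and Wang). *Suppose that no truncation occurs in (1), that $\epsilon_1\le1$, and that $\operatorname{rank}A\le r_0$, where $r_0$ has order $\log(N\log N/\sqrt m)$. For fixed $\gamma>0$, large $N,n$ and $j\le\operatorname{rank}A$, with probability at least $1-\gamma$,*
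$$|\sigma_j(S)/\sigma_j-1|=O(\sqrt j\,\epsilon_j^2).$$

For larger ranks, [12, Theorem 7] has an additional term proportional to the rank. To state our bounds, set
$$\rho:=\frac{2\|A\|_F^2}m,\qquad L:=\frac{2\|A\|_1}m,\qquad \tau^2:=N\rho+L^2\log(2N),\qquad \eta_j:=\frac{\tau^2}{\sigma_j^2}.$$
Since $\|A\|_1\le\sqrt{Nn}\,\|A\|_F$, we have
$$\tau^2\le\frac{6N\|A\|_F^2}m\quad\text{and}\quad \eta_j\le\frac{6\epsilon_j^2}{\log(2N)}\qquad\text{whenever } m\ge n\log(2N).\tag{2}$$
This range contains that of Theorem 3.

**Theorem 4.** *For every $A$ and every $u\ge1$, with probability at least $1-e^{-u^2}-N^{-10}$,*
$$\max_{j\le n}|\sigma_j(S)^2-\sigma_j^2|\le Cu\tau^2 .$$
*In particular, $|\sigma_j(S)/\sigma_j-1|\le Cu\eta_j$ for all nonzero $\sigma_j$ simultaneously.*

This removes the rank assumption from Theorem 3 and saves a factor $\sqrt j\log N$. Proposition 7 below shows that the order is correct, and that no other choice of probabilities improves it in the worst case. We therefore change the weights.

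For $z>L$, put $h_{il}(z)=0$ if $p_{il}=1$, and otherwise
$$h_{il}(z):=\frac{(1-p_{il})s_{il}^2}{z^2-s_{il}^2}.$$
These numbers are nonnegative, since $|s_{il}|\le L$ when $p_{il}<1$. Define
$$(S_z)_{il}:=\frac{s_{il}\,(1+h_{il}(z))}{\sqrt{\big(1+\sum_{l'}h_{il'}(z)\big)\big(1+\sum_{i'}h_{i'l}(z)\big)}}.\tag{3}$$
The matrix $S_z$ has the same support as $S$ and uses only the retained entries and their probabilities. We choose $z$ by the iteration
$$z_1:=\sigma_j(S),\qquad z_{t+1}:=\sigma_j(S_{z_t}).$$
Here is our main result.

**Theorem 5.** *Let $0<\gamma<1$ and $\nu:=\|A\|_F/\sqrt{\gamma m}$. Fix $j$ with $\eta_j\le c$. With probability at least $1-\gamma-N^{-10}$, the sequence $z_t$ is well defined and converges to a limit $\hat\sigma_j$, and*
$$|z_t-\hat\sigma_j|\le(C\eta_j)^t\sigma_j\quad(t\ge1),\qquad\quad |\hat\sigma_j-\sigma_j|\le Cr_j\nu.\tag{4}$$
*If moreover $\min\{\delta_{j-1},\delta_j\}\ge Cr_j\nu$, then on the same event*
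$$|\hat\sigma_j-\sigma_j|\le C\nu.\tag{5}$$

For the spectral norm, in the range of (2), the bound $O(\epsilon_1^2)$ of Theorem 3 thus becomes
$$\Big|\frac{z_t}{\|A\|}-1\Big|\le\Big(\frac{C\epsilon_1^2}{\log (2N)}\Big)^t+\frac{Cr_1^{3/2}}{\sqrt{\gamma m}}\qquad\text{for every }t\ge1.$$
After $O(\log m)$ steps only the last term matters, and it does not involve the dimensions. For example, take bounded rank and $m=N\log^2N$. Theorem 3 gives relative error $O(1/\log N)$, while Theorem 5 gives $O(1/(\sqrt N\log N))$ from the same sample.

The reweighting also improves the bound for singular subspaces. Let $\hat U_j,\hat V_j$ be the leading $j$-dimensional singular subspaces of $S_{\hat\sigma_j}$.

**Theorem 6.** *Under the assumptions and on the event of Theorem 5, if $\delta_j>0$, then*
$$\max\{\sin\angle(\hat U_j,U_j),\ \sin\angle(\hat V_j,V_j)\}\le C\Big(\frac{r_j\nu}{\delta_j}+\frac{\tau\log(2j)}{\sigma_j}\Big).$$

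The subspace bound in [12] needs $\delta_j/\sigma_j\gg\epsilon_j^2$. When $\sigma_j$ is comparable to $\|A\|_F$, Theorem 6 lowers the required relative gap from $N\log N/m$ to $m^{-1/2}$. The quadratic term responsible for the former condition was removed for i.i.d. Gaussian noise in [13]. For unequal variances, Liu, Wang and Wang [10] show that such a term reflects a real bias of the uncorrected eigenvectors, and they discuss oracle and plug-in corrections for low-rank signals.

The singular value bounds are sharp in the following senses.

**Proposition 7.**

*(i) Let $A$ have entries $\pm1$ and a constant leading right singular vector. If $n\log(2N)\le m\le Nn/2$ and $m=o(N^2)$, then $\|S\|^2-\|A\|^2\ge c\tau^2$ with probability $1-o(1)$ as $N\to\infty$. Moreover, $\mathbb E\|S'\|^2-\|A\|^2\ge c\tau^2$ for every random matrix $S'$ with independent entries, mean $A$ and at most $m$ nonzero entries in expectation.*

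*(ii) Let $N=n$, $r\ge4$ and $rN\le m\le cN^2/r$. For every function $\Phi$ there is a $\pm1$ matrix $A$ with $r/2\le r_1\le2r$ and $\sigma_2\le\sigma_1/2$ such that $|\Phi(S)-\sigma_1|\ge\|A\|_F/(40\sqrt m)$ with probability at least $1/4$.*

*(iii) There are examples with $\eta_1\to0$ and $r_1$ arbitrarily large in which $\hat\sigma_1-\sigma_1\ge cr_1\|A\|_F/\sqrt m$ with probability at least $1/13$.*

Part (i) applies to the Kronecker product of any Hadamard matrix with an all-ones matrix, so it is not confined to small rank. Part (ii) shows that no estimator improves the rate in (5). Part (iii) shows that, without a gap, our estimator needs the factor $r_j$ in (4).

Other ways of avoiding the quadratic bias are known for structured matrices. Chen, Cheng and Fan [6] use eigenvalues of asymmetric matrices. For well-conditioned incoherent matrices of bounded rank, their rates are comparable to (5) up to logarithms; see also [3, 17].

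Bordenave, Coste and Nadakuditi [4] use asymmetric and non-backtracking matrices under uniform sampling; see also [16]. They reach the exact detection threshold, which we do not attempt. The relative error bound in [4, Theorem 2.3] is at least $n^{-1/16}$ and grows polynomially with the incoherence parameter.

For arbitrary symmetric matrices, Menand, Waingarten and Woodruff [11] estimate all eigenvalues to within $\tilde O(m^{-1/4})\|A\|_F$, in a different sampling model that allows $m\ll N$. To our knowledge, Theorem 5 is the first bound of order $m^{-1/2}\|A\|_F$ for sparsification without a rank or incoherence assumption.

## 3. Proofs of Theorem 4 and Theorem 5

**3.1. The intuition.** Let $E=S-A$. Only singular values larger than $\sigma_j/2$ interact with $\sigma_j$ at first order, and there are at most $4\|A\|_F^2/\sigma_j^2$ of them. This count replaces the rank in Theorem 4.

The remaining error comes from terms of the perturbation series that use the same entry of $E$ repeatedly and so have nonzero mean. Let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The weights (3) are chosen so that, at $z=1$, an entry $a$ with sampled value $s$ acts through the block $(I+aJ)(I+sJ)^{-1}$. The inverse of this block is affine in $s$ and has mean exactly $I$. This cancels the bias to all orders at once.

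With $a=0$, these blocks give the weighted Bethe Hessian, used for matrix completion in [14]. Making the mean effect of each single site vanish is the idea of Soven's coherent potential approximation [15]. The factor $I+aJ$, which accommodates arbitrary entries of $A$, and the estimate in Lemma 11 are the new ingredients.

**3.2. Proof of Theorem 4.** Regard the rows and columns as $N+n$ vertices, and call a position $e$ an *edge* if $0<p_e<1$. Each vertex meets at most $N$ edges. The entries $\xi_e=s_e-a_e$ of $E$ are independent and centered, and they vanish except on edges. On an edge, (1) gives $|a_e|/p_e\le L$ and $a_e^2/p_e\le\rho$. Hence
$$|a_e|,\ |s_e|,\ |\xi_e|\le L,\qquad a_e^2\le\rho,\qquad\mathbb E\xi_e^2\le\rho.\tag{6}$$
The definitions also give
$$L\le\tau,\qquad L\|A\|_F\le N\rho\le\tau^2.\tag{7}$$

**Lemma 8.** *For an absolute constant $C_1$, the event $\Omega:=\{\|E\|\le C_1\tau\}$ has probability at least $1-N^{-10}$.*

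*Proof.* Let $Y$ be a symmetric $d\times d$ matrix whose entries are independent up to symmetry, centered and bounded by $L$, and whose row variance sums are at most $v$. By [2, Corollary 3.12 and Remark 3.13],
$$\mathbb P(\|Y\|>C\sqrt v+t)\le d\,e^{-ct^2/L^2}.\tag{8}$$
Take $Y=\mathcal E$, $v=N\rho$ and $t=CL\sqrt{\log(2N)}$. ∎

The next lemma is a variant of a bound of Eldridge, Belkin and Wang [7]. Its proof is in Appendix A.

**Lemma 9.** *Let $\sigma_j>0$, and let $k$ be the number of singular values larger than $\sigma_j/2$. For every matrix $E$,*
$$|\sigma_j(A+E)-\sigma_j|\le\|U_k^TEV_k\|+5\|E\|^2/\sigma_j .$$

*Proof of Theorem 4.* Each $\xi_e$ ranges over an interval of length at most $L$. By Hoeffding's inequality, $\mathbb P(x^TEy>t)\le e^{-2t^2/L^2}$ for fixed unit vectors $x,y$. Using two $1/4$-nets, we get
$$\mathbb P(\|U_k^TEV_k\|>2t)\le81^ke^{-2t^2/L^2}.$$
Take $t=L\sqrt{3k+u^2}$ and sum over $k$. With probability at least $1-e^{-u^2}$, for all $k$,
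$$\sigma_k\|U_k^TEV_k\|\le4uL\sqrt k\,\sigma_k\le4uL\|A\|_F\le4u\tau^2 .$$

Assume this event and $\Omega$. If $\sigma_j\le\|E\|$, Weyl's inequality gives $|\sigma_j(S)^2-\sigma_j^2|\le3\|E\|^2$. Otherwise $\sigma_j(S)+\sigma_j\le3\sigma_j$. Since $\sigma_j<2\sigma_k$ in Lemma 9, we obtain
$$|\sigma_j(S)^2-\sigma_j^2|\le6\sigma_k\|U_k^TEV_k\|+15\|E\|^2\le Cu\tau^2.\qquad∎$$

**3.3. Proof of Theorem 5.** The construction is homogeneous, so we normalize $\sigma_j=1$. Then $\tau^2\le c$, where $c$ is chosen sufficiently small. Write $K=r_j$, and let $k$ count the singular values larger than $1/2$. From (7), $K\le\|A\|_F^2$ and $m\le N^2$, we have
$$j\le k\le4K,\qquad L^2K\le1,\qquad\rho\ge N^{-2}.\tag{9}$$

Let $D_z$ be the diagonal matrix with entries $1+\sum_{e\ni i}h_e(z)$, indexed by the vertices. Let $H_z$ be the $N\times n$ matrix with entries $s_eh_e(z)$. Then (3) says that
$$zI-\mathcal S_z=D_z^{-1/2}Y_zD_z^{-1/2},\qquad Y_z:=zD_z-\mathcal S-\mathcal H_z.\tag{10}$$
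On an edge, $(1-p_e)s_e^2=s_e\xi_e\le2\xi_e^2+\rho$. Thus, for every vertex $i$,
$$\sum_{e\ni i}s_e\xi_e\le2\|E\|^2+\tau^2.\tag{11}$$

**Lemma 10.** *On $\Omega$, the map $f(z)=\sigma_j(S_z)$ is a contraction of $[1/2,2]$. Its fixed point $\hat\sigma_j$ satisfies*
$$|z_t-\hat\sigma_j|\le(C\tau^2)^t,\qquad|\hat\sigma_j-1|\le2|f(1)-1|.$$
*Also, $\|D_z-I\|\le C\tau^2$ and $\|Y_z-Y_1\|\le C|z-1|$ for $z\in[1/2,2]$.*

*Proof.* As a function of $\zeta=z^{-2}\in[0,4]$, the weight $h_e=s_e\xi_e\zeta/(1-\zeta s_e^2)$ has derivative between $0$ and $2s_e\xi_e$. Bound spectral norms by absolute row and column sums and use (11). For $z,z'\in[1/2,\infty]$ this gives
$$\|D_z-D_{z'}\|+\|H_z-H_{z'}\|\le C\tau^2|z^{-2}-z'^{-2}|,$$
where $D_\infty=I$ and $H_\infty=0$. The last assertion follows.

Since $D_z\succeq I$, replacing $H_z$ by $H_{z'}$ changes a singular value of $S_z$ by at most $\|H_z-H_{z'}\|$. Replacing $D_z$ by $D_{z'}$ multiplies it by $1+O(\|D_z-D_{z'}\|)$. As $z_1=f(\infty)=1+O(\tau)$, we obtain on $[1/2,2]$
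$$|f(z)-z_1|\le C\tau^2,\qquad |f(z)-f(z')|\le C\tau^2|z-z'|.$$
The contraction principle gives the remaining claims. ∎

It remains to estimate $f(1)$. For an edge $e=\{i,l\}$, let $\Pi_e$ be the matrix whose two columns are the $i$th and $l$th coordinate vectors. Set
$$X_e:=(I+a_eJ)(I+s_eJ)^{-1}-I=-\xi_eJ+h_e(1)(I-s_eJ),\qquad X:=\sum_e\Pi_eX_e\Pi_e^T.\tag{12}$$
The equality uses $J^2=I$ and $h_e(1)=s_e\xi_e/(1-s_e^2)$. By (10) and (11),
$$Y_1=I-\mathcal A+X,\qquad\|X_e\|\le2|\xi_e|,\qquad\|X\|\le\|E\|+C(\|E\|^2+\tau^2).\tag{13}$$

Let $W=(w_1,\dots,w_k)$, $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$ and $B=\mathcal A-W\Sigma W^T$. Then $B\preceq I/2$ and $BW=0$. Define
$$M:=(I-B)^{-1},\qquad G:=\begin{cases}(I-B+X)^{-1}&\text{on }\Omega,\\ M&\text{otherwise.}\end{cases}$$
We have $0\prec M\preceq2I$, $MW=W$ and $\|G\|\le4$. The key estimate is proved in Appendix B.

**Lemma 11.** *For all deterministic unit vectors $x,y$,*
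$$\mathbb E\,(x^T(G-M)y)^2\le C(\rho+K^2\rho^2).$$

*Proof of Theorem 5.* Suppose first that $K\nu>1$. Then (4) holds on $\Omega$ by Lemma 10. Since $\delta_j\le1$, the hypothesis of (5) fails and Theorem 6 is trivial. We may therefore assume $K\nu\le1$. As $\rho=2\gamma\nu^2$, the bound in Lemma 11 is then at most $C\gamma\nu^2$.

Let $\Delta=W^TGW-I=W^T(G-M)W$, with $j$th column $\Delta_{\cdot j}$. By Markov's inequality, with probability at least $1-\gamma$,
$$\|\Delta\|_F\le CK\nu,\qquad\|\Delta_{\cdot j}\|\le C\sqrt K\nu,\qquad|\Delta_{jj}|\le C\nu.$$
Work on the intersection of this event with $\Omega$. There we also have $\|\Delta\|\le\|MXG\|\le C\tau$. Consequently
$$\Gamma:=(I+\Delta)^{-1}-I=-\Delta+\Delta(I+\Delta)^{-1}\Delta$$
satisfies
$$\|\Gamma\|\le C\min\{\tau,K\nu\},\qquad\|\Gamma_{\cdot j}\|\le C\sqrt K\nu,\qquad|\Gamma_{jj}|\le C\nu+CK\nu^2\le C\nu.\tag{14}$$

Write matrices in blocks with respect to the range of $W$ and its orthogonal complement. The matrices $G^{-1}$ and $Y_1=G^{-1}-W\Sigma W^T$ have the same lower right block $Z\succeq I/4$ and the same lower left block $X_{21}$. The Schur complement of $Z$ in $G^{-1}$ is $(W^TGW)^{-1}=I+\Gamma$. Hence
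$$Y_1=T_0^T\begin{pmatrix}I-\Sigma+\Gamma&0\\0&Z\end{pmatrix}T_0,\qquad T_0:=\begin{pmatrix}I&0\\Z^{-1}X_{21}&I\end{pmatrix},\qquad\|T_0-I\|\le C\tau.\tag{15}$$

Let $\lambda$ be the $j$th smallest eigenvalue of $I-\Sigma+\Gamma$. Since $\sigma_j=1$, we have $|\lambda|\le\|\Gamma\|<1/4$. Thus $\lambda$ is also the $j$th smallest eigenvalue of the block diagonal matrix in (15).

Ostrowski's theorem [8, Theorem 4.5.9] says that congruence by an invertible matrix $T$ multiplies each ordered eigenvalue by a number in $(0,\|T\|^2]$. Applied to (10) and (15), it gives $|1-f(1)|\le2|\lambda|$. By Lemma 10,
$$|\hat\sigma_j-1|\le4|\lambda|\le CK\nu,$$
which proves (4).

For (5), take the constant in the gap hypothesis so large that both gaps are at least $2\|\Gamma\|+K\nu$. Delete the $j$th row and column of the singular matrix $I-\Sigma+\Gamma-\lambda I$. The remaining matrix $P$ is invertible, with $\|P^{-1}\|\le1/(K\nu)$. Its Schur complement must vanish, so
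$$\lambda=\Gamma_{jj}-b^TP^{-1}b,$$
where $b$ is $\Gamma_{\cdot j}$ without its $j$th entry. (The last term is absent if $k=1$.) Now (14) gives $|\lambda|\le C\nu$. ∎

## 4. Singular subspaces

*Proof of Theorem 6.* We keep the notation above, assume $K\nu\le1$, and put $z=\hat\sigma_j$. By (4), (10), (14), (15) and Lemma 10,
$$zI-\mathcal S_z=T^T(\Psi+\Xi)T,\qquad\Psi:=\operatorname{diag}(I-\Sigma,Z),\qquad T:=T_0D_z^{-1/2},$$
where $\|\Xi\|\le CK\nu$ and $\|T-I\|\le C\tau$.

Let $\hat W$ have columns $(\hat u_i,\hat v_i)/\sqrt2$, $i\le j$, formed from the leading singular vectors of $S_z$. Then
$$(zI-\mathcal S_z)\hat W=-\hat W\alpha,$$
where $\alpha$ is diagonal with entries $\alpha_1\ge\dots\ge\alpha_j=0$.

Let the columns of $Q$ be orthonormal eigenvectors of $\Psi$ spanning $\{w_1,\dots,w_j\}^\perp$. Then $Q^T\Psi=\beta Q^T$, where $\beta$ is diagonal with entries at least $\min\{\delta_j,1/4\}\ge\delta_j/4$. Multiply the last display by $Q^T(T^T)^{-1}$. For $F=Q^TT\hat W$ we find
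$$\beta F+F\alpha=F_1+F_2\alpha,\qquad F_1:=-Q^T\Xi T\hat W,\qquad F_2:=Q^T\big(T-(T^T)^{-1}\big)\hat W.$$
Here $\|F_1\|\le CK\nu$ and $\|F_2\|\le C\tau$. Solving entry by entry,
$$F=\int_0^\infty e^{-t\beta}F_1e^{-t\alpha}\,dt+\Theta\circ F_2,\qquad\Theta_{li}:=\frac{\alpha_i}{\alpha_i+\beta_l},$$
where $\circ$ is the entrywise product. The integral has norm at most $CK\nu/\delta_j$.

Each row of $\Theta$ is nonincreasing with values in $[0,1]$. Integrating over level sets, we see that $\Theta$ is an average of $0/1$ matrices whose rows indicate initial segments of $\{1,\dots,j\}$. An initial segment is a disjoint union of dyadic intervals, at most one of each length. For a fixed length, the resulting pattern consists of rectangles with disjoint row sets and disjoint column sets. Restricting a matrix to such a pattern does not increase its norm. Therefore
$$\|\Theta\circ F_2\|\le(1+\log_2j)\|F_2\|\le C\tau\log(2j).$$

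Finally, if $x\perp U_j$, then $(x,0)$ lies in the range of $Q$. It follows that
$$\sin\angle(\hat U_j,U_j)\le\sqrt2\,\|Q^T\hat W\|\le\sqrt2\,(\|F\|+C\tau).$$
The same argument applies to $V_j$. ∎

## 5. Lower bounds

*Proof of Proposition 7.* (i) All the probabilities equal $p=m/(Nn)\le1/2$, and $\tau^2\le6N/p$ by (2). With $v_1$ constant,
$$\|S\|^2-\sigma_1^2\ge\|Sv_1\|^2-\sigma_1^2=2\sigma_1u_1^TEv_1+\|Ev_1\|^2.$$
The first term is centered, with variance at most $4Nn/p=(N/p)^2\cdot4m/N^2$. The second has mean $N(1/p-1)\ge N/(2p)$. By independence of the rows, its variance is at most
$$N(3p^{-2}+n^{-1}p^{-3})=(N/p)^2(3/N+1/m).$$
Chebyshev's inequality gives the first claim.

For the second, let $q_e=\mathbb P(s'_e\ne0)$. Two applications of Cauchy–Schwarz give $\sum_e\mathbb E(s'_e)^2\ge\sum_e1/q_e\ge(Nn)^2/m$. Hence
$$\mathbb E\|S'v_1\|^2-\sigma_1^2=\frac1n\sum_e\operatorname{Var}s'_e\ge \frac N{2p}.$$

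(ii) Let $\theta_0=r^{-1/2}$ and $\theta_1=\theta_0+1/(10\sqrt m)$. Under hypothesis $b\in\{0,1\}$, let $A$ have independent $\pm1$ entries of mean $\theta_b$. Apply Lemma 9 to the rank-one matrix $\mathbb EA$, together with (8) and Chebyshev's inequality. With probability at least $0.99$,
$$\sigma_2\le\|A-\mathbb EA\|\le C\sqrt N,\qquad|\sigma_1-\theta_bN|\le C\sqrt r\le \frac N{40\sqrt m}.$$
Since $r^2\le cN$ and $m\ge rN$, these matrices satisfy the stated conditions on $r_1$ and $\sigma_2$.

Under both hypotheses $\|A\|_F=N$ and $p_e=m/N^2$. The relative entropy between the two laws of $S$ is at most $m(\theta_1-\theta_0)^2/(1-\theta_0^2)\le1/75$. By Pinsker's inequality, their total variation distance is less than $0.1$.

If the claim failed, choosing the $b$ for which $\theta_bN$ is nearer to $\Phi(S)$ would err with probability at most $0.26$ under each hypothesis. This is impossible, since the two error probabilities sum to at least $0.9$.

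(iii) Fix $k\ge2$, and let $N=n\to\infty$ with $m=N^{3/2}$. Take $A=\operatorname{diag}(A',A'')$. The $k\times k$ block $A'$ has ones on its diagonal and $a=(km)^{-1/2}$ elsewhere. The block $A''$ has equal entries and norm $1/2$. Then $\|A\|_F^2$ and $r_1$ tend to $k+1/4$, while $\|A\|_1\sim N/2$, $\eta_1\to0$ and $\sigma_1\le1+\sqrt{k/m}$.

For large $N$, the diagonal of $A'$ is always kept, and its other entries have a common probability $p\in[1/(3k^2),1/(2k^2)]$. With probability at least $1/12$, exactly one of these is kept. Its value $s=a/p$ satisfies $s\ge2k^{3/2}/\sqrt m$ and $s^2=o(m^{-1/2})$.

For every $z\ge1/2$, the first block of $S_z$ is then the identity plus one off-diagonal entry $s$, up to an error $O(s^2)$. On $\Omega$ this gives $\hat\sigma_1\ge1+s/2-O(s^2)$, and so
$$\hat\sigma_1-\sigma_1\ge\frac{k^{3/2}-k^{1/2}-o(1)}{\sqrt m}\ge \frac{cr_1\|A\|_F}{\sqrt m}.\qquad∎$$

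## Appendix A. Proof of Lemma 9

Put $h=\|U_k^TEV_k\|$. The lower bound follows from
$$\sigma_j(A+E)\ge\sigma_j(U_k^T(A+E)V_k)\ge\sigma_j-h.$$
For the upper bound, take a unit vector $x\perp w_1,\dots,w_{j-1}$. Write $x=y+y'$, where $y$ is in the span of $w_j,\dots,w_k$ and $y'\perp w_1,\dots,w_k$. With $b=\|y'\|$,
$$x^T\mathcal Ax\le\sigma_j-\sigma_jb^2/2,\qquad x^T\mathcal Ex\le h+3b\|E\|.$$
The sum is at most $\sigma_j+h+9\|E\|^2/(2\sigma_j)$. The min-max principle completes the proof. ∎

## Appendix B. Proof of Lemma 11

Let $\Lambda^2$ be the supremum of $\mathbb E(x^T(G-M)y)^2$ over deterministic unit vectors. It is finite, since $G$ and $M$ are bounded. We bound the variance and the mean in terms of $\Lambda$.

All summands indexed by edges below are bounded by an absolute constant, and there are at most $N^2$ edges. By (9), inserting or removing the indicator of $\Omega$ therefore changes the expectation of such a sum by $O(N^{-8})=O(\rho)$.

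*Step 1: the diagonal of $M$.* Put $\mu_i=|M_{ii}-1|$. The eigenvectors $(u_b,\pm v_b)/\sqrt2$ have the same squared coordinates. Hence $M_{ii}-1=\sum_bc_bw_b(i)^2$, where
$$c_b=-\frac{\sigma_b}{1+\sigma_b}\quad(b\le k),\qquad c_b=\frac{2\sigma_b^2}{1-\sigma_b^2}\quad(b>k).$$
In both cases $|c_b|\le4\min\{1,\sigma_b^2\}$. Together with $0\prec M\preceq2I$, this gives
$$\mu_i\le1,\qquad\sum_i\mu_i\le4K.\tag{16}$$

*Step 2: removing one edge.* If $E$ with its entry $e$ set to zero has norm at most $(C_1+1)\tau$, let
$$G_e:=(I-B+X-\Pi_eX_e\Pi_e^T)^{-1}.$$
Otherwise let $G_e:=M$. The first case applies on $\Omega$. The matrix $G_e$ does not depend on $\xi_e$, and $\|G_e\|\le4$ by (13).

Define the following $2\times2$ matrices, indexed by the endpoints $i,l$ of $e$:
$$\phi_e:=\Pi_e^TG_e\Pi_e-I,\qquad R_e:=-X_e\big(I+(I+\phi_e)X_e\big)^{-1},\qquad Q_e:=-X_e(I+X_e)^{-1}.$$
They are symmetric, and $\|R_e\|\le C|\xi_e|$. From (12) and the resolvent identity,
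$$Q_e=\xi_e\,\frac{J-a_eI}{1-a_e^2},\qquad R_e-Q_e=Q_e\phi_eR_e.\tag{17}$$
In particular, $\mathbb EQ_e=0$.

The matrix $J$ exchanges the two rows of $\phi_e$, and $|a_e|\le\sqrt\rho$. Thus (17) implies
$$|(R_e-Q_e)_{ii}|+|(R_e-Q_e)_{il}|\le C\xi_e^2\big(\sqrt\rho+|(\phi_e)_{il}|+|(\phi_e)_{ll}|\big).\tag{18}$$
The same holds with $i$ and $l$ exchanged.

On $\Omega$ we have $G_e-G=G_e\Pi_eX_e\Pi_e^TG$. Multiplying by $\Pi_e^T$ and solving gives $-X_e\Pi_e^TG=R_e\Pi_e^TG_e$. Since also $G-M=-MXG$, we obtain on $\Omega$
$$G-G_e=G_e\Pi_eR_e\Pi_e^TG_e,\qquad G-M=\sum_eM\Pi_eR_e\Pi_e^TG_e,\tag{19}$$
$$\|(G_e-G)x\|\le C|\xi_e|\big(|(Gx)_i|+|(Gx)_l|\big)\quad\text{for every }x.\tag{20}$$
In particular, $\|G_e-G\|\le C|\xi_e|$ on $\Omega$, and
$$\mathbb E\|G_e-G\|^2\le C\rho.\tag{21}$$

*Step 3: the variance.* Fix unit vectors $x,y$. Since $G_e$ does not depend on $\xi_e$, the Efron–Stein inequality [5, Theorem 3.1] gives
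$$\operatorname{Var}(x^TGy)\le\sum_e\mathbb E\,(x^T(G-G_e)y)^2.$$
By (17) and (18),
$$|(R_e)_{il}|\le C|\xi_e|,\qquad|(R_e)_{ii}|\le C|\xi_e|\big(\sqrt\rho+|(\phi_e)_{il}|+L|(\phi_e)_{ll}|\big).$$
On $\Omega$, (19) therefore yields $(x^T(G-G_e)y)^2\le C\xi_e^2(\omega_{il}+\omega_{li})$, where
$$\omega_{il}:=(G_ex)_i^2\Big((G_ey)_l^2+\rho+(\phi_e)_{il}^2+L^2(\phi_e)_{ll}^2\Big).$$
These variables are independent of $\xi_e$. With $(i,l)$ running over both orientations of all edges, we get
$$\operatorname{Var}(x^TGy)\le C\rho+C\rho\,\mathbb E\Big[\mathbf 1_\Omega\sum_{(i,l)}\omega_{il}\Big].$$

The second factor of $\omega_{il}$ is bounded, so (20) shows that on $\Omega$
$$\omega_{il}\le C(Gx)_i^2\Big((Gy)_l^2+\rho+G_{il}^2+L^2(G_{ll}-1)^2+\xi_e^2\Big)+C\xi_e^2(Gx)_l^2.$$
Sum this using $\|G\|\le4$, $N\rho\le1$ and $\sum_{e\ni i}\xi_e^2\le\|E\|^2\le1$. The result is at most $C+CL^2\sum_l(G_{ll}-1)^2$. By (16), $\mathbb E\sum_l(G_{ll}-1)^2\le8K+4N\Lambda^2$. Hence (7) and (9) give
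$$\operatorname{Var}(x^TGy)\le C\rho(1+L^2K+L^2N\Lambda^2)\le C\rho+C\tau^4\Lambda^2.\tag{22}$$

*Step 4: the mean.* The matrix $Q_e$ is centered and independent of $G_e$. The second identity in (19) thus gives
$$|\mathbb E\,x^T(G-M)y|\le C\rho+\sum_e\mathbb E\big|x^TM\Pi_e(R_e-Q_e)\Pi_e^TG_ey\big|.\tag{23}$$
Set
$$\psi_e:=\sqrt\rho+|M_{il}|+\|\Pi_e^T(G_e-M)\Pi_e\|,\qquad q_i:=\big((Mx)_i^2+\mathbb E(Gy)_i^2+\rho\big)^{1/2}.$$
Then $\sum_iq_i^2\le C$, and (21) implies
$$\mathbb E(G_ey)_i^2\le Cq_i^2,\qquad(\mathbb E\psi_e^2)^{1/2}\le C(\sqrt\rho+|M_{il}|+\Lambda).$$

Apply (18) in both orientations and use the symmetry of $R_e-Q_e$. This gives
$$|(R_e-Q_e)_{ii}|\le C\xi_e^2(\psi_e+\mu_l),\qquad|(R_e-Q_e)_{il}|\le C\xi_e^2(\psi_e+\min\{\mu_i,\mu_l\}).$$
The pair $(\psi_e,G_e)$ is independent of $\xi_e$, and $2\min\{\mu_i,\mu_l\}q_iq_l\le\mu_lq_i^2+\mu_iq_l^2$. By Cauchy–Schwarz, the sum in (23) is therefore at most
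$$C\rho\sum_{(i,l)}q_i^2\big(\sqrt\rho+|M_{il}|+\Lambda+\mu_l\big)\le C\rho\big(N\sqrt\rho+\sqrt N+N\Lambda+K\big).$$
Here we used (16) and $\sum_l|M_{il}|\le C\sqrt N$. Since $N\rho\le\tau^2$ and $K\ge1$,
$$|\mathbb E\,x^T(G-M)y|\le C(\tau\sqrt\rho+K\rho+\tau^2\Lambda).\tag{24}$$

Combining (22) and (24) and taking the supremum over $x,y$, we obtain
$$\Lambda^2\le C(\rho+K^2\rho^2)+C\tau^4\Lambda^2.$$
For sufficiently small $c$, the last term is absorbed by the left side. ∎
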